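# Hyperlink Regression with Gaussian Multi-Index Similarities: A Polynomial-Time Estimator and a Matching Low-Degree Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperlink regression predicts the weight of a $U$-tuple of nodes from their data vectors. Bregman hyperlink regression (BHLR) is known to be consistent at a global minimizer, whereas its optimizer is only known to approach stationarity. We ask what can be learned in polynomial time.

We consider $n=p^{\nu}$ standard Gaussian data vectors in $\mathbb R^p$ and about $m=p^{\lambda}$ Poisson hyperlinks, with $1<\nu<\lambda$. The similarity is any fixed symmetric function of finitely many unknown linear features that is bounded above and away from zero. Three closure rules define a subspace $V_*$ of these features, and we prove two properties.

- **(Q-1)** For any smooth Bregman divergence, a polynomial-time estimator that is not told the similarity function attains the risk of the oracle that knows the features in $V_*$.
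- **(Q-2)** Off a set of critical lines in the $(\nu,\lambda)$-plane, no polynomial whose degree is a small power of $p$ has asymptotically smaller mean squared error than this oracle.

Sharing nodes among tuples can therefore save an arbitrary power of the dimension. For all $k,U\ge2$, some similarity is learnable from $p^{U/2+\varepsilon}$ hyperlinks, although low-degree polynomials need $p^{Uk/2-o(1)}$ independent tuples. For $U\ge3$, spreading the same number of hyperlinks over more nodes can make a tractable problem hard for low-degree polynomials.

## 1 Introduction

Network data often carry a data vector on each node and a weight on each group of $U$ nodes, such as the number of papers that the group wrote together. Hyperlink regression estimates the expected weight as a symmetric function of the data vectors, so that it can be evaluated on unseen nodes. Okuno and Shimodaira [1] introduced BHLR for this task and gave two guarantees. In fixed dimension, the global minimizer of its loss is consistent. Minibatch stochastic gradient descent drives the gradient of the loss to zero.

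Two questions remain. The first is whether one estimator can be both consistent and tractable. The loss is non-convex, so the two guarantees concern different estimators, and the difference matters when the features must be found in high dimension.

The second concerns data vectors that are shared by many tuples. In [1], sharing is a difficulty that slows the convergence of the loss. However, a node that occurs in many tuples can also be studied through its hyperlinks, which is impossible with independent samples. Does this change what is computable?

We answer both questions for Gaussian data vectors, similarities that depend on finitely many linear features, and networks of polynomially growing average degree. Hardness is proved for low-degree polynomials, a standard restricted model of computation. We do not prove hardness for all polynomial-time algorithms.

### 1.1 Contribution

All results assume the model of Section 3.1.

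1. In Section 3.3, we define the *reachable subspace* $V_*$. It comes from three rules that couple two kinds of knowledge: directions in the data space, and attributes of individual training nodes.
2. In Section 4, we compute $V_*$ for several families. For $U\ge2$, multilinear similarities of bias-free ReLU embeddings of any depth are fully reachable with $p^{1+\varepsilon}$ nodes and $p^{U/2+U\varepsilon}$ hyperlinks. Other examples show an unbounded gain over independent tuples, non-monotonicity in $n$, and the mixed threshold $m=n\sqrt p$.
3. In Section 5, we prove (Q-1) as Theorem 1 and, for non-critical exponents, (Q-2) as Theorem 2. The lower bound concerns the prediction error itself, in addition to an associated testing problem.

### 1.2 Organization

Section 2 fixes notation, and Section 3 describes the model and the rules. Section 4 gives examples and related works. Section 5 states the main theorems, and Section 6 concludes. Proofs are in Appendix A.

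## 2 Bregman Divergence and Hermite Tensors

Fix $\delta\in(0,1/2)$. Let $\varphi$ be $C^2$ and strictly convex on an open interval containing $[\delta,1-\delta]$, and put
$$d_\varphi(a,b)=\varphi(a)-\varphi(b)-\varphi'(b)(a-b).$$

The Hermite tensors $h_k(x)\in(\mathbb R^p)^{\otimes k}$ are the symmetric tensors defined by
$$\exp\big(\langle s,x\rangle-\|s\|^2/2\big)=\sum_{k\ge0}\langle s^{\otimes k},h_k(x)\rangle/\sqrt{k!}.$$
We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for Euclidean and operator norms. For $x\sim N(0,I_p)$, we use three standard facts.

- **(H-1)** $\mathbb E\langle h_k(x),B\rangle^2\le\|B\|_F^2$ for every tensor $B$. Hence $\mathbb E\|h_k(x)\|_F^2\le p^k$, and $\|\mathbb E[\xi h_k(x)]\|_F^2\le\mathbb E\xi^2$ for every random variable $\xi$.
- **(H-2)** If $\Theta$ has orthonormal columns and $z=\Theta^\top x$, then $h_k(z)=(\Theta^\top)^{\otimes k}h_k(x)$ and $\mathbb E[h_k(x)\mid z]=\Theta^{\otimes k}h_k(z)$.
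- **(H-3)** $\|h_k(x)\|_F^2\le C_kp^k$ whenever $\|x\|^2\le2p$.

## 3 Hyperlink Regression in High Dimension

### 3.1 Problem Setting

The integers $U,K\ge1$ are fixed, and $p\to\infty$. We assume the following.

- **(C-1)** The data vectors $x_1,\dots,x_n$ are i.i.d. $N(0,I_p)$. The features are $z_i=\Theta^\top x_i$, where the unknown matrix $\Theta\in\mathbb R^{p\times K}$ has orthonormal columns.
- **(C-2)** For a fixed symmetric measurable function $\mu:(\mathbb R^K)^U\to[\delta,1-\delta]$ and a known $\rho>0$, the weights are conditionally independent, with
$$w_{\boldsymbol i}\sim\mathrm{Poisson}\big(\rho\,\mu(z_{i_1},\dots,z_{i_U})\big),\qquad 1\le i_1<\dots<i_U\le n. \tag{1}$$
- **(C-3)** With $m:=\rho\binom nU$, we have $n=p^{\nu+o(1)}$ and $m=p^{\lambda+o(1)}$, where $1<\nu<\lambda$.

The weights can also be generated as follows. Draw a $\mathrm{Poisson}(m)$ number of uniformly random tuples, called *candidates*. Give each a Bernoulli$(\mu)$ label, and count the positive labels on each tuple. Our estimator uses only these counts, while our lower bound allows access to all candidates and labels. Both theorems therefore also apply to binary labels on randomly sampled tuples.

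For a fresh tuple $X=(x^{(1)},\dots,x^{(U)})$, put $\mu_*(X)=\mu(\Theta^\top x^{(1)},\dots,\Theta^\top x^{(U)})$. The risk of a symmetric predictor $f$ with values in $[\delta,1-\delta]$ is
$$R_\varphi(f)=\mathbb E_X\,d_\varphi(\mu_*(X),f(X)).$$
For a subspace $V\subset\mathbb R^K$ with orthogonal projection $P_V$, put $\mu_V=\mathbb E[\mu\mid P_Vz_1,\dots,P_Vz_U]$. The smallest risk attainable from the features in $V$ is
$$R_\varphi(V):=\mathbb E\,d_\varphi(\mu,\mu_V)=\mathbb E\varphi(\mu)-\mathbb E\varphi(\mu_V). \tag{2}$$

The BHLR loss of [1] for the weights $w_{\boldsymbol i}/\rho$, without its constant term, is
$$L_\varphi(f)=\binom nU^{-1}\sum_{\boldsymbol i}\Big\{\varphi'(f(X_{\boldsymbol i}))\Big(f(X_{\boldsymbol i})-\frac{w_{\boldsymbol i}}{\rho}\Big)-\varphi(f(X_{\boldsymbol i}))\Big\}, \tag{3}$$
where $X_{\boldsymbol i}=(x_{i_1},\dots,x_{i_U})$. Its mean is $R_\varphi(f)-\mathbb E\varphi(\mu)$. Its variance is $O(1/n+1/m)$ uniformly in $f$, because its conditional mean given the data vectors is a bounded U-statistic and its conditional variance is $O(1/m)$.

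### 3.2 Two Different Ways to Use a Node

We first give an informal motivation. A node can enter a statistic through its data vector, as $h_j(x_i)$, which has dimension $p^j$. It can also enter through its identity, as a 1-hot vector of dimension $n=p^\nu$. The second representation is cheaper when $j>\nu$, and it carries every function of $z_i$ at once.

Choosing a representation for each position turns a hyperlink into a tensor. Spectral methods can exploit such tensors once their number exceeds the square root of their dimension. They return new directions and new node attributes. The attributes then act as almost noiseless labels for a regression on the $n$ nodes, and the process repeats.

### 3.3 Proposed Closure Rules

Let $z,z_1,\dots,z_U$ be i.i.d. $N(0,I_K)$. All $\sigma$-algebras on $\mathbb R^K$ are completed by the Gaussian null sets.

A *pattern* is a list $(s;j_{s+1},\dots,j_U)$ of integers with $0\le s\le U$ and $0\le j_u<\nu$. Its *cost* is $s\nu+J$, where $J=\sum_{u>s}j_u$. For bounded functions $a_u$, define
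$$T(z_1,\dots,z_s)=\mathbb E\Big[\mu(z_1,\dots,z_U)\bigotimes_{u>s}a_u(z_u)h_{j_u}(z_u)\ \Big|\ z_1,\dots,z_s\Big]\in(\mathbb R^K)^{\otimes J}. \tag{4}$$

A pair $(V,\mathcal A)$, consisting of a subspace and a $\sigma$-algebra, is *closed* if it obeys the following rules.

- **(R-1)** $P_Vz$ is $\mathcal A$-measurable.
- **(R-2)** $\mathbb E[a(z)h_k(z)]\in V^{\otimes k}$ for every bounded $\mathcal A$-measurable $a$ and every $1\le k<2\nu$.
- **(R-3)** For every pattern of cost less than $2\lambda$ and all bounded $\mathcal A$-measurable $a_u$, the function $T$ is $\mathcal A^{\otimes s}$-measurable and takes values in $V^{\otimes J}$.

The pair of $\mathbb R^K$ and the full $\sigma$-algebra is closed. We also have the following *contraction criterion*: an element of a tensor product of Hilbert spaces lies in a product of closed subspaces exactly when every contraction that leaves one factor free lies in the corresponding subspace. By this criterion, any intersection of closed pairs is closed. Hence there is a smallest closed pair $(V_*,\mathcal A_*)$, and we call $V_*=V_*(\mu,\nu,\lambda)$ the *reachable subspace*.

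## 4 Reachable Subspaces and Related Works

### 4.1 $U\le2$, and Dense Networks

Let $\mathcal A_\mu$ be the smallest $\sigma$-algebra $\mathcal A$ for which $\mu$ is $\mathcal A^{\otimes U}$-measurable. It describes what unlimited hyperlinks reveal about one node. Let $V^{(k)}$ be the smallest subspace $V$ such that $\mathbb E[a\,h_j(z)]\in V^{\otimes j}$ for all $1\le j\le k$ and all bounded $a$ measurable for $\mathcal A_\mu\vee\sigma(P_Vz)$. Put
$$k_\mu=\min\{k\ge2:\mu_{V^{(k)}}=\mu\}.$$
This is the analogue, for the noiseless node label $z\mapsto\mu(z,\cdot)$, of the generative leap exponent of [3].

**Proposition 1.** The exponent $k_\mu$ is finite. We always have $V_*\subset V^{(\lceil2\nu\rceil-1)}$, with equality if $2\lambda>U\nu$. In particular, if $U\le2$ or $2\lambda>U\nu$, then $\mu_{V_*}=\mu$ exactly when $2\nu>k_\mu$.

For graph embedding ($U=2$), the number of links thus plays no role once the average degree grows polynomially. The next proposition treats the multilinear similarity of [1].

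**Proposition 2.** We have $k_\mu=2$ in either of the following cases.

1. $\mathcal A_\mu$ is the full $\sigma$-algebra.
2. $\mu=\eta\big(\sum_{r=1}^{R}\prod_{u=1}^Uf_r(z_u)\big)$, where $\eta:\mathbb R\to[\delta,1-\delta]$ is strictly increasing and $(f_1,\dots,f_R)$ is a bias-free ReLU network or a polynomial map.

### 4.2 Examples with $U\ge2$

The *order* of a non-constant function is the lowest positive degree in its Hermite expansion. Let $\phi$ have mean zero and order $k$, with $|\phi|\le1$, and put
$$\mu=\tfrac12+\tfrac14\prod_{u=1}^U\phi(z_u). \tag{5}$$
There are three cases.

- If $2\lambda\le U\min(\nu,k)$, every pattern of cost less than $2\lambda$ has some $j_u<k$. The product term then drops out of (4), so the trivial pair is closed.
- If $2\lambda>U\nu$, the pattern with $s=U$ makes $\phi$ measurable for $\mathcal A_*$.
- If $k<\nu$ and $2\lambda>Uk$, the pattern $(0;k,\dots,k)$ gives $\mathbb E[\phi h_k]\in V_*^{\otimes k}$.

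**Example 1 (Unbounded gain).** Let $K=1$ and $k\ge2$. Take $k+1$ tent functions with disjoint supports in $[2,3]$. Some nonzero combination $\phi_k$, scaled so that $|\phi_k|\le1$, is orthogonal to all polynomials of degree below $k$. It changes sign at most $k$ times, so its order is exactly $k$.

Once $\phi_k$ is $\mathcal A_*$-measurable, (R-2) with $a=\mathbf 1\{\phi_k\ne0\}$ and degree one gives $V_*=\mathbb R$. Hence, for (5), $V_*=\mathbb R$ if $2\lambda>U\min(\nu,k)$, and $V_*=\{0\}$ otherwise. For $U\ge3$ and $U/2<\lambda<Uk/2$, increasing $\nu$ past $2\lambda/U$ shrinks $V_*$ from $\mathbb R$ to $\{0\}$.

**Example 2 (Square-root gain).** Let $K\ge2$ and $\phi(z)=\operatorname{sign}(z^{(1)}\cdots z^{(K)})$. Its order is $K$, and $\mathbb E[\phi h_K]\in V^{\otimes K}$ only for $V=\mathbb R^K$. Thus $k_\mu=K$ for (5). We obtain $V_*=\mathbb R^K$ if both $2\nu>K$ and $2\lambda>U\min(\nu,K)$, and $V_*=\{0\}$ otherwise. The best choice of $n$ requires about $p^{UK/4}$ hyperlinks.

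**Example 3 (Mixed threshold).** Let $U=3$, $K=2$ and $\nu<k$, and put
$$\mu=\tfrac12+\tfrac1{12}\sum_{u=1}^3\operatorname{sign}(z_u^{(1)})\prod_{u'\ne u}\phi_k(z_{u'}^{(2)}).$$
A non-constant term contributes to (4) only at cost at least $2\nu+1$. The pattern $(2;1)$ has exactly this cost, and it yields the first coordinate direction and the attribute $\phi_k(z^{(2)})$. Rule (R-2) then yields the second direction. The threshold is $m=n\sqrt p$, which lies below both $n^{3/2}$ and $p^{k+1/2}$.

| Example | $V_*=\mathbb R^K$ exactly when | Barrier for independent tuples |
|---|---|---|
| 1 | $m\gg\min(n,p^k)^{U/2}$ | $p^{Uk/2}$ |
| 2 | $n\gg p^{K/2}$ and $m\gg\min(n,p^K)^{U/2}$ | $p^{UK/2}$ |
| 3 | $m\gg n\sqrt p$ | $p^{k+1/2}$ |

*Table 1. Thresholds under (C-3), where $\gg$ means larger by a power of $p$. The last column follows from Proposition 4.*

### 4.3 Other Related Works

**Independent samples.** The closest work is that of Damian, Lee and Bruna [3], which extends the generative exponent of [2] to multi-index models; see also [4, 5]. They give a spectral algorithm and a matching low-degree testing bound. Rule (R-2), used alone, is essentially their construction. The idea of learning features in stages also underlies the leap complexity of [6]. These works assume independent samples, whereas our gains come from the interplay between (R-2) and (R-3).

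**Tensors without high-dimensional data vectors.** Thresholds of the form $n^{s/2}$ appear for planted constraint satisfaction [7], tensor completion [8, 9] and generalized block models [10]. They correspond to patterns with $J=0$. Wedge sampling [11] lowers the tensor completion threshold by choosing which tuples to observe; our candidates are uniform. Lemma 1 below adapts the rectangular unfolding of [9] and [3].

**Networks with data vectors.** Statistical effects of shared nodes are studied in [12, 13, 14]. In [14], sharing enlarges the family of PAC-learnable classes. Computational barriers for particular link models with covariates appear in [15, 16].

**Low-degree estimation.** The framework, and the use of Jensen's inequality to bound second moments from below, are due to Schramm and Wein [17]. See [18] for recent results on hypergraphs.

## 5 Properties of the Reachable Subspace

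### 5.1 BHLR is Consistent with Unlimited Computation

**Proposition 3.** Assume (C-1)–(C-3). For every $\varepsilon>0$, there is a class of $e^{O(p)}$ predictors, not depending on $\Theta$, over which the minimizer of (3) has risk at most $\varepsilon$ with probability tending to one.

A positive value of $R_\varphi(V_*)$ is therefore not caused by a lack of information.

### 5.2 The Reachable Subspace can be Learned in Polynomial Time

The estimator keeps short lists of guesses and postpones all choices to the end. A *routine* maps a network to a list of node vectors in $\mathbb R^n$ and a list of directions in $\mathbb R^p$, both of size independent of $p$. It is a finite composition of the following operations, each applied to all combinations of earlier guesses.

- **Elementary steps.** Merge lists, take linear combinations, apply a Lipschitz map entrywise to node vectors, or map a direction $\hat v$ to $(\langle\hat v,x_i\rangle)_i$.
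- **Hyperlink step.** Apply Lemma 1 to tensors built from fresh hyperlinks according to a pattern.
- **Node step.** Label fresh nodes through their hyperlinks to old nodes, and apply Lemma 1 to their labelled Hermite tensors.

Appendix A.2 specifies the last two steps. All parameters are rational and all Lipschitz maps are rational ReLU networks, so the routines can be enumerated.

A *proposal* is a routine together with one more such network $F$. It returns the predictors $X\mapsto F\big((\langle\hat v_l,x^{(u)}\rangle)_{l,u}\big)$ for all choices of listed directions, symmetrized and clipped to $[\delta,1-\delta]$.

**Algorithm 1.**

1. Split the nodes into two halves.
2. Run the first $\lfloor\log p\rfloor$ proposals on the first half. Discard any that takes more than $(n+m+p)^{10}$ steps or returns more than $\log p$ predictors.
3. Among the remaining predictors and the constant $1/2$, return the minimizer $\hat\mu$ of the BHLR loss (3) on the second half.

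We count real arithmetic operations and allow eigendecompositions. The algorithm is not given $\mu$, $K$ or $\Theta$.

**Theorem 1.** Assume (C-1)–(C-3). Algorithm 1 runs in time polynomial in $n+m+p$. For every sequence of matrices $\Theta$ and every $\varepsilon>0$,
$$\mathbb P\big(R_\varphi(\hat\mu)\le R_\varphi(V_*)+\varepsilon\big)\to1 .$$

### 5.3 Low-Degree Polynomials Cannot Do Better

We add two conditions.

- **(D-1)** $\Theta$ is uniformly distributed over matrices with orthonormal columns.
- **(D-2)** $2\nu\notin\mathbb Z$, and $2\lambda-s\nu\notin\mathbb Z$ for $s=0,\dots,U$.

**Theorem 2.** Assume (C-1)–(C-3), (D-1) and (D-2), and let $\mathbb P$ be the law of the data. There is $\varepsilon=\varepsilon(U,\nu,\lambda)>0$ such that the following hold with $D=\lfloor p^\varepsilon\rfloor$.

**(a)** Uniformly over polynomials $F$ of degree at most $D$ in the data vectors, the weights and a fresh tuple $X$,
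$$\mathbb E\big(F-\mu_*(X)\big)^2\ge\mathbb E(\mu-\mu_{V_*})^2-o(1).$$

**(b)** There is a law $\mathbb Q$ of the data such that, uniformly over polynomials $F$ of degree at most $D$,
$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}F}.$$

**(c)** Suppose that a polynomial-time estimator has risk at most $R_\varphi(V_*)-c$ with probability tending to one, for some $\varphi$ and $c>0$. Then a polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ with vanishing error, on networks with $2n$ nodes and the same $\rho$.

Part (a) matches Theorem 1 for the quadratic loss. Parts (b) and (c) extend the evidence to every Bregman divergence. We do not claim that Algorithm 1 is itself a low-degree polynomial.

For comparison, the same proof gives an estimation version of the known barrier for independent samples [2, 3].

**Proposition 4.** Assume (D-1), and let $\mu$ as in (C-2) have order $J_0$. Observe $m=p^{\lambda+o(1)}$ independent Gaussian tuples with Bernoulli$(\mu_*)$ labels. If $2\lambda<J_0$, then Theorem 2(a) holds with $\{0\}$ in place of $V_*$, for some $\varepsilon>0$.

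## 6 Conclusion and Future Works

For Gaussian multi-index similarities and $1<\nu<\lambda$, the reachable subspace gives a risk that is attained in polynomial time. Off the critical lines, low-degree polynomials cannot improve on it under the quadratic loss. The number of nodes acts in two opposite ways: more nodes make it easier to pass from attributes to directions, and fewer nodes make the attributes easier to find.

Our results give no convergence rates, and they do not cover $m\le n$ or non-Gaussian data vectors. It is also open how much of $V_*$ is found by the minibatch gradient method of [1].

## Appendix A. Proofs

### A.1 Preliminary for Proofs

We use the following consequence of Tropp [19, Theorem I]. If $S_i$ are independent centered random matrices with at most $q$ rows and columns, then
$$\mathbb E\Big\|\sum S_i\Big\|^2\le\Lambda\Big(v+\mathbb E\max_i\|S_i\|^2\Big),\qquad v=\max\Big\{\Big\|\sum\mathbb ES_iS_i^\top\Big\|,\Big\|\sum\mathbb ES_i^\top S_i\Big\|\Big\}, \tag{6}$$
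where $\Lambda=C\log^2(2q)$ and $C$ is an absolute constant.

**Lemma 1.** Fix $L,c,\varepsilon>0$. Let $Y$ be a random $d_1\times d_2$ matrix with mean $M$, and put $d=d_1d_2$. Suppose that
$$\|Y\|_F^2\le Ld,\qquad\mathbb E\langle Y,B\rangle^2\le L\|B\|_F^2\ \text{ for all }B,\qquad \gamma:=\frac{d_1}N+\frac d{N^2}\le N^{-c}.$$
From $2N$ independent copies of $Y$, one can compute in time $O(N^3)$ a list of bounded size with the following property. With probability tending to one as $N\to\infty$, uniformly in the law of $Y$, every $Mb$ with $\|b\|\le L$ is within $\varepsilon$ of a listed vector.

*Proof.* Constants may depend on $L$. Let $A_s$ and $B_t$, $s,t\le N$, be the centered copies in the two halves of the sample, with means $\bar A$ and $\bar B$. Applying the second hypothesis to rank-one matrices gives, for a centered copy $A$ and a fixed matrix $R$,
$$\|\mathbb EAR^\top RA^\top\|\lesssim\|R\|_F^2,\quad \mathbb E\|AR^\top\|_F^2\lesssim d_1\|R\|_F^2,\quad\|\mathbb EA^\top A\|\lesssim d_1,\quad\|\mathbb EAA^\top\|\lesssim d_2 .$$
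Also $\|M\|_F^2\le L$ and $\mathbb E\|\bar B\|_F^2\lesssim d/N$. Hence $\bar AM^\top$ and $M\bar B^\top$ have mean squared norm $O(d_1/N)$.

We apply (6) three times, always with $q\le N^2$. First, since $d_1\le N$,
$$\mathbb E\|\bar B\|^2\lesssim\Lambda(d_1+d_2)/N.$$
Second, condition on the $A_s$ and write the block-diagonal matrix $\bigoplus_sA_s\bar B^\top$ as a sum over $t$. Then $v\lesssim d_1d/N$, and each summand has norm $O(d/N)$. Therefore
$$N^{-2}\,\mathbb E\max_s\|A_s\bar B^\top\|^2\lesssim\Lambda\big(d_1d/N^3+d^2/N^4\big)\lesssim\Lambda\gamma .$$
Third, condition on $\bar B$ and write $\bar A\bar B^\top$ as a sum over $s$. Then $v\lesssim(\|\bar B\|_F^2+d_1\|\bar B\|^2)/N$, which has mean $O(\Lambda\gamma)$. So $\mathbb E\|\bar A\bar B^\top\|^2\lesssim\Lambda^2\gamma\to0$.

Let $\hat G$ be the symmetric part of the observable matrix $(M+\bar A)(M+\bar B)^\top$. We have shown that $\xi:=\|\hat G-MM^\top\|\to0$ in probability. Let $P$ be the projection onto the orthogonal complement of the top $r$ eigenvectors of $\hat G$. Weyl's inequality gives $\|PM\|^2\le L/r+2\xi$. For a large constant $r$, output an $\varepsilon/2$-net of the ball of radius $L^{3/2}$ in the span of these eigenvectors. ∎

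**Lemma 2.** Let $j<\nu$. With probability tending to one, $\max_i\|x_i\|^2\le2p$, and $n^{-1}\sum_i\langle h_j(x_i),B\rangle^2\le2\|B\|_F^2$ for all $B$.

*Proof.* The first claim is a chi-squared tail bound. For the second, apply (6) to the centered versions of $n^{-1}h_j(x_i)h_j(x_i)^\top\mathbf 1\{\|x_i\|^2\le2p\}$. By (H-1) and (H-3), the sum of their means has norm at most one, while $v$ and the norm of each summand are $O(p^j/n)$. ∎

### A.2 Proof of Theorem 1

Call $a\in L^2(\mathbb R^K)$ *learnable* if, for every $\varepsilon>0$, some routine lists a vector $\hat a$ with
$$n^{-1}\sum_i(\hat a(i)-a(z_i))^2\le\varepsilon^2$$
with probability tending to one. This must hold for all sequences $(n,m,\Theta)$ with the given exponents. Call $v\in\mathbb R^K$ learnable if, in the same sense, routines list vectors within $\varepsilon$ of $\Theta v$.

Halving the node set preserves the exponents. So does Poisson thinning, which splits a network into two networks on the same nodes that are independent given the data vectors. Every operation is run on all combinations of guesses, so it suffices to analyse the run on the accurate ones.

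**Step 1: elementary steps.** The learnable directions form a subspace $V^\circ$. The learnable functions form a vector space that contains the constants and is stable under $a\mapsto|a|$. It is closed in $L^2$ by the law of large numbers. Such a space equals $L^2(\mathcal A^\circ)$ for a $\sigma$-algebra $\mathcal A^\circ$. By Lemma 2 with $j=1$, the function $\langle v,z\rangle$ is learnable for $v\in V^\circ$. Hence $(V^\circ,\mathcal A^\circ)$ obeys (R-1).

**Step 2: the hyperlink step shows that $(V^\circ,\mathcal A^\circ)$ obeys (R-3).** Fix a pattern of cost less than $2\lambda$ with $s+J\ge1$, and learnable functions $a_u$ with $|a_u|\le1$. Thin the network into two copies. From the first, obtain estimates $\hat a_u$ with error $\varepsilon$, clipped to $[-1,1]$. Condition on this copy and on data vectors that satisfy Lemma 2 for all $j<\nu$.

With probability tending to one, the second copy contains at least $2N$ hyperlinks, where $N=\lfloor\delta m/8\rfloor$. Choose $2N$ of them at random and order the entries of each at random. These tuples are i.i.d. Their density with respect to the uniform law on $[n]^U$ is $\mu(z_{\boldsymbol i})\mathbf 1\{\boldsymbol i\text{ has distinct entries}\}/\bar c$, where $\bar c\in[\delta/2,1]$. For each tuple, form
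$$Y=\Big(\prod_{u>s}\hat a_u(i_u)\Big)\Phi_{\boldsymbol i},\qquad\Phi_{\boldsymbol i}=\bigotimes_{u\le s}\sqrt n\,e_{i_u}\otimes\bigotimes_{u>s}h_{j_u}(x_{i_u}),$$
where $e_i\in\mathbb R^n$ is the 1-hot vector of node $i$.

This tensor has dimension $d=n^sp^J$, and $\|Y\|_F^2\lesssim d$ by (H-3). Under the uniform law on $[n]^U$, the second-moment operator of $\Phi_{\boldsymbol i}$ is a tensor product of operators of norm at most $2$. Hence $\mathbb E\langle Y,B\rangle^2\lesssim\|B\|_F^2$. Flatten $Y$ with any single index as the row index, so that $d_1\in\{n,p\}$. Since $\lambda>\nu>1$ and $s\nu+J<2\lambda$, Lemma 1 applies.

We next identify the mean. For an array $F$, put $\mathsf A[F]=n^{-U}\sum F_{\boldsymbol i}\Phi_{\boldsymbol i}$, where all sums in this step run over distinct indices. By duality,
$$\|\mathsf A[F]\|_F^2\le2^Un^{-U}\sum F_{\boldsymbol i}^2. \tag{7}$$
Thus $\bar c\,\mathbb EY$ is within $O(\varepsilon)$ of $\mathsf A[\mu\prod a_u]$. We claim that
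$$\Big\|\mathsf A\Big[\mu\prod a_u\Big]-M_0\Big\|_F\overset p\to0,\qquad M_0:=n^{-s/2}\sum e_{i_1}\otimes\dots\otimes e_{i_s}\otimes\Theta^{\otimes J}T(z_{i_1},\dots,z_{i_s}). \tag{8}$$
Both tensors are linear in the function $\mu\prod a_u$. By (7) and (H-1), their mean squared norms on the event of Lemma 2 are bounded by a constant times its squared $L^2$ norm. It therefore suffices to prove (8) when this function is replaced by a product of bounded functions $g_u(z_u)$.

For such a product, repeated indices contribute $o(1)$, and both tensors otherwise factorize. The factors with $u\le s$ coincide. For $u>s$, the average $n^{-1}\sum_ig_u(z_i)h_{j_u}(x_i)$ has mean $\Theta^{\otimes j_u}\mathbb E[g_uh_{j_u}]$ and total variance $O(p^{j_u}/n)\to0$. This proves (8).

Now contract $T$ against bounded functions $g_u(z_u)$ and vectors $v_l\in\mathbb R^K$, leaving one factor free. Contract $M_0$ against the corresponding vectors $n^{-1/2}(g_u(z_i))_i$ and $\Theta v_l$, whose tensor product has bounded norm. The variance bound for U-statistics gives the following.

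- If a node variable is free, the contraction of $T$ is a function $\phi$, and that of $M_0$ is $n^{-1/2}(\phi(z_i))_i+o_p(1)$.
- If a Hermite index is free, the contraction of $T$ is a vector $v$, and that of $M_0$ is $\Theta v+o_p(1)$.

By Lemma 1, all these $\phi$ and $v$ are learnable. The contraction criterion gives (R-3).

**Step 3: attributes that transfer to fresh nodes.** Let $\mathcal B$ be generated by $P_{V^\circ}z$ and the functions
$$\phi(z_1)=\mathbb E\big[\mu\,a_2(z_2)\cdots a_U(z_U)\mid z_1\big], \tag{9}$$
where the $a_u$ are bounded and $\mathcal A^\circ$-measurable. By truncation, (9) is also $\mathcal B$-measurable for $a_u\in L^2(\mathcal A^\circ)$. Step 1, and Step 2 with $s=1$ and $J=0$, give $\mathcal B\subset\mathcal A^\circ$.

The pair $(V^\circ,\mathcal B)$ obeys (R-1) by definition. To check (R-3), let the $a_u$ in (4) be $\mathcal B$-measurable. By Step 2, $T$ is $(\mathcal A^\circ)^{\otimes s}$-measurable with values in $(V^\circ)^{\otimes J}$. A contraction that leaves $z_1$ free is therefore unchanged when each $g_u$ is replaced by $\mathbb E[g_u\mid\mathcal A^\circ]$ and each $v_l$ by $P_{V^\circ}v_l$. It then has the form (9), so it is $\mathcal B$-measurable. The same holds for $z_2,\dots,z_s$ by symmetry, which proves (R-3).

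**Step 4: the node step shows that $(V^\circ,\mathcal B)$ obeys (R-2).** Let $a$ be bounded and $\mathcal B$-measurable, and let $1\le k<2\nu$. Approximate $a$ within $\varepsilon$ in $L^2$ by
$$\Psi\big(\langle v_1,z\rangle,\dots,\langle v_r,z\rangle,\phi_1(z),\dots,\phi_{r'}(z)\big),$$
where $\Psi$ is bounded and Lipschitz, $v_l\in V^\circ$, and each $\phi_l$ has the form (9) with bounded $a_u$.

Split the nodes into an old half and a new half. From the network on the old half, estimate the directions $v_l$ and the functions $a_u$ that occur in the $\phi_l$, clipping the latter. For a new node $i$, let $\hat\phi_l(i)$ be the average of
$$\rho^{-1}w_{\{i,i_2,\dots,i_U\}}\prod_{u\ge2}\hat a_u(i_u)$$
over distinct old nodes $i_2,\dots,i_U$. Given the old network and $x_i$, its variance is $O(n/m)\to0$. Its conditional mean differs from $\phi_l(z_i)$ by a multiple of the errors of the $\hat a_u$, plus a U-statistic error of mean square $O(1/n)$.

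Let $\hat a(i)$ be the value of $\Psi$ at the numbers $\langle\hat v_l,x_i\rangle$ and $\hat\phi_l(i)$, multiplied by $\mathbf 1\{\|x_i\|^2\le2p\}$. Given the old network, the pairs $(x_i,\hat a(i))$ are i.i.d. If the estimates on the old half are accurate enough, then with probability tending to one the conditional $L^2$ distance between $\hat a(i)$ and $a(z_i)$ is at most $2\varepsilon$.

By (H-1) and (H-2), the mean of $Y_i=\hat a(i)h_k(x_i)$ is then within $2\varepsilon$ of $\Theta^{\otimes k}\mathbb E[a\,h_k(z)]$. By (H-1) and (H-3), Lemma 1 applies with $d_1=p$, $d=p^k$ and $N\asymp n$. Hence every contraction of $\mathbb E[a\,h_k(z)]$ with one free index is learnable, which is (R-2).

**Step 5: selection.** The pair $(V^\circ,\mathcal B)$ is closed, so $V_*\subset V^\circ$. Approximate $\mu_{V_*}$ in $L^2$ by a Lipschitz function of coordinates in $V_*$, and substitute the learned directions. Since $d_\varphi$ is Lipschitz on $[\delta,1-\delta]^2$, some fixed proposal returns a predictor of risk at most $R_\varphi(V_*)+\varepsilon/2$ with probability tending to one. For large $p$, Algorithm 1 runs this proposal, and with probability tending to one does not discard it.

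There are at most $1+\log^2p$ predictors, all independent of the second half. By Chebyshev's inequality, their losses (3) are simultaneously within $\varepsilon/4$ of their means with probability tending to one. ∎

### A.3 Proof of Theorem 2

Write $(V,\mathcal A)=(V_*,\mathcal A_*)$, and let $a(z)$ be a random variable that generates $\mathcal A$ up to null sets. Put
$$z'=z-P_Vz\in V^\perp,\qquad\bar\mu=\mathbb E[\mu\mid\mathcal A^{\otimes U}],\qquad g=\frac{\mu-\bar\mu}{\sqrt{\bar\mu(1-\bar\mu)}},$$
so that $|g|\le1/\delta$. Hermite tensors of $z'$ are taken in $V^\perp$.

**Step 1: two cancellations.** By (R-2) and (H-2),
$$\mathbb E[h_k(z')\mid\mathcal A]=0\qquad(1\le k<2\nu). \tag{10}$$
Moreover, every pattern of cost less than $2\lambda$ satisfies
$$\mathbb E\Big[g\bigotimes_{u>s}h_{j_u}(z_u')\ \Big|\ z_1,\dots,z_s,\ a(z_{s+1}),\dots,a(z_U)\Big]=0. \tag{11}$$
To prove (11), we may replace $g$ by $\mu-\bar\mu$ and test against products $\prod_{u>s}a_u(z_u)$ of bounded $\mathcal A$-measurable functions.

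If $J\ge1$, the term with $\mu$ is the projection of $T$ onto $(V^\perp)^{\otimes J}$, which vanishes by (R-3). The term with $\bar\mu$ vanishes by (10). If $J=0$, the two terms are $T$ and $\mathbb E[T\mid\mathcal A^{\otimes s}]$, which agree by (R-3).

**Step 2: side information.** Generate the weights from candidates $e$ with labels $y_e$, as in Section 3.1. Number the nodes of the fresh tuple $n+1,\dots,n+U$. Let $\mathcal G$ consist of the candidates, the restriction $\Theta|_V$, the values $a(z_i)$ for $i\le n$, and the values $P_Vz_i$ for $i>n$. The value $\bar\mu_e$ of $\bar\mu$ on each candidate is $\mathcal G$-measurable.

Identify $(\Theta V)^\perp$ with $\mathbb R^{p'}$, and let $x_i'$ be the component of $x_i$ in this space. By (R-1), the other component is $\mathcal G$-measurable. Given $\mathcal G$, the $z_i$ are independent, and
$$x_i'=(I-WW^\top)\tilde x_i+Wz_i'.$$
Here $W:V^\perp\to\mathbb R^{p'}$ is a uniform isometry, the $\tilde x_i$ are standard Gaussian, and all these variables are independent.

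Under $\mathbb Q$, let $\mathcal G$ have the same law. Given $\mathcal G$, let the $x_i'$ be standard Gaussian and the $y_e$ be Bernoulli$(\bar\mu_e)$, all independent.

Given $\mathcal G$, a polynomial of degree at most $D$ in the data is a polynomial of degree at most $D$ in $(x',y)$. We prove (a) and (b) even when its coefficients depend arbitrarily on $\mathcal G$.

**Step 3: counting.** For a set $H$ of candidates and degrees $\boldsymbol j=(j_i)_{i\le n+U}$ with sum $|\boldsymbol j|$, put
$$S_{H,\boldsymbol j}=\mathbb E\Big[\prod_{e\in H}g_e\bigotimes_ih_{j_i}(z_i')\ \Big|\ \mathcal G\Big].$$
Call a position of $e\in H$ *cheap* if its node $i$ lies in no other member of $H$ and $j_i<\nu$. Give it cost $j_i$ in that case, and cost $\nu$ otherwise. Say that $(H,\boldsymbol j)$ *survives* if three conditions hold:

- the fresh nodes have degree zero;
- every training node outside $H$ has degree zero or greater than $2\nu$;
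- every $e\in H$ has total cost greater than $2\lambda$.

By (10), (11) and (D-2), $S_{H,\boldsymbol j}=0$ unless $(H,\boldsymbol j)$ survives. There are finitely many patterns, so the costs in the third condition are at least $2\lambda+2\kappa$ for some $\kappa=\kappa(U,\nu,\lambda)>0$.

Put $\tau=p^{-1/2+2\varepsilon}$. We claim that, for small $\varepsilon$,
$$\Sigma:=\mathbb E\sum p^{2\varepsilon|H|}\,\tau^{|\boldsymbol j|}\to0, \tag{12}$$
where the sum runs over surviving pairs $(H,\boldsymbol j)\ne(\emptyset,0)$ with $|H|\le D$.

Summing over the degrees of nodes outside $H$ gives a factor at most $(1+2\tau^{\lceil2\nu\rceil})^n$. This tends to one because $\lceil2\nu\rceil>2\nu$. In particular, the terms with $H=\emptyset$ contribute $o(1)$.

Let $|H|=d\ge1$. The expectation over the candidates is at most $(2m/n^U)^d$ times a sum over sequences of $d$ ordered tuples. There are at most $(Ud)^{Ud}$ ways to decide which positions hold the same node. If there are $b$ distinct nodes, there are then at most $n^b$ ways to name them.

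A node that occurs $r\ge2$ times contributes $n^{1-r}\le\tau^{\nu r}$ to $n^{b-Ud}$, and summing over its degree gives a factor at most $2$. For a node that occurs once and is not cheap, summing over its degree gives at most $2\tau^\nu$. Thus every position that is not cheap contributes at most $2\tau^\nu$, and a cheap position contributes $\tau^{j_i}$. Each member of $H$ has boundedly many possible cost assignments. The total for size $d$ is therefore at most
$$\Big(C\,(UD)^U\,m\,p^{2\varepsilon}\,\tau^{2\lambda+2\kappa}\Big)^d\le p^{-\kappa d/2}$$
for small $\varepsilon$ and large $p$. This proves (12).

**Step 4: symbols.** Put $\chi_e=(y_e-\bar\mu_e)/\sqrt{\bar\mu_e(1-\bar\mu_e)}$. Expand $F$ in products of distinct $\chi_e$ and monic Hermite polynomials $\mathrm{He}_\alpha(x')$. Replacing $\chi_e$ by $t_e$ and $\mathrm{He}_\alpha(x')$ by $b^\alpha$ gives the *symbol* $\tilde F(\omega)$, a polynomial in $\omega=(t,b)$.

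Use the norm $\|\sum_\beta c_\beta\omega^\beta\|^2=\sum_\beta\beta!\,c_\beta^2$. Then $\|\tilde F\|^2=\mathbb E_{\mathbb Q}[F^2\mid\mathcal G]$. On homogeneous polynomials of degree $k$, this squared norm is $k!$ times the squared Frobenius norm of the associated symmetric tensor. Put $G(t,b)=\tilde F(\delta t,b)$, so that $\|G\|\le\|\tilde F\|$.

Under $\mathbb P$, generate $y_e$ as follows. Draw $y_e^0\sim\mathrm{Bernoulli}(\bar\mu_e)$, and set $y_e=y_e^0$ with probability $\delta$. Otherwise draw $y_e$ with mean $(\mu_e-\delta\bar\mu_e)/(1-\delta)\in[0,1]$. If $\chi_e^0$ is the standardized version of $y_e^0$, then $\mathbb E[\chi_e\mid y^0,z,\mathcal G]=\delta\chi_e^0+g_e$.

Given $\mathcal G$, the pair $(\tilde x,y^0)$ has the law of $(x',y)$ under $\mathbb Q$ and is independent of $(W,z)$. The Hermite generating function of $x_i'$ factorizes over the range of $W$ and its complement. Consequently, $\mathbb E[F\mid\mathcal G,\tilde x,y^0]$ has the symbol
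$$\mathbb E\big[G(\Pi_W\omega+\zeta)\mid\mathcal G\big]=\sum_{r=0}^DA_r,\qquad A_r=\sum_{|\beta|=r}\frac1{\beta!}\,\mathbb E_W\big[\ell_\beta(W)\,(\partial^\beta G)\circ\Pi_W\big]. \tag{13}$$
The notation is as follows.

- $\Pi_W$ fixes $t$ and applies $I-WW^\top$ to each $b_i$.
- $\zeta$ has entries $g_e/\delta$ and $W(z_i'+\sqrt{-1}\,\xi_i)$, where the $\xi_i$ are auxiliary independent standard Gaussian vectors in $V^\perp$.
- $\ell_\beta(W)=\mathbb E[\zeta^\beta\mid\mathcal G,W]$. All sums run over multi-indices $\beta$ whose $t$-exponents are at most one.

Let $W'$ be an independent copy of $W$. Since $\mathbb E_\xi(z'+\sqrt{-1}\,\xi)^{\otimes j}=\sqrt{j!}\,h_j(z')$, the numbers $\ell_\beta$ are real, and
$$\sum_{|\beta|=r}\frac{\ell_\beta(W)\ell_\beta(W')}{\beta!}=\sum_{|H|+|\boldsymbol j|=r}\delta^{-2|H|}\big\langle S_{H,\boldsymbol j},(W^\top W')^{\otimes|\boldsymbol j|}S_{H,\boldsymbol j}\big\rangle. \tag{14}$$
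Let $\Gamma_r$ be the expectation over $(W,W')$ of the absolute value of (14).

Each entry of $W^\top W'$ has $L^J$ norm at most $\sqrt{J/p'}$, so $\mathbb E\|W^\top W'\|^J\le(K^2\sqrt{D/p'})^J$ for $J\le D$. Given the candidates, Jensen's inequality and (H-1) give $\mathbb E\|S_{H,\boldsymbol j}\|_F^2\le\delta^{-2|H|}K^{|\boldsymbol j|}$. For large $p$, we have $4D\delta^{-4}\le p^{2\varepsilon}$ and $4DK^3\sqrt{D/p'}\le\tau$. Hence
$$\mathbb E\sum_{r=1}^D(4D)^r\Gamma_r\le\Sigma\to0. \tag{15}$$

**Step 5: proof of (b).** Evaluate (13) at $\omega=0$. By the Cauchy–Schwarz inequality,
$$\big|\mathbb E_{\mathbb P}[F\mid\mathcal G]-\mathbb E_{\mathbb Q}[F\mid\mathcal G]\big|\le\|\tilde F\|\Big(\sum_{r=1}^D\Gamma_r\Big)^{1/2}.$$
Apply this to $F-\mathbb E_{\mathbb Q}F$, take expectations, and use Cauchy–Schwarz again with (15).

**Step 6: proof of (a).** We first bound $\mathbb E[F^2\mid\mathcal G]$ from below. The map $G\mapsto G\circ\Pi_W$ is an orthogonal projection, and it acts as $\Pi_W^{\otimes k}$ in degree $k$. The operator $I-\Pi_W^{\otimes k}$ is at most the sum of $I-\Pi_W$ over the $k$ factors, and $\mathbb E(I-\Pi_W)\preceq(K/p')I$. Therefore
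$$\|A_0\|\ge(1-DK/p')\|G\|.$$
For $r\ge1$ and any polynomial $G'$ of norm one,
$$\langle G',A_r\rangle^2\le\Big(\sum_{|\beta|=r}\frac{\|\mathbb E_W[\ell_\beta(W)\,G'\circ\Pi_W]\|^2}{\beta!}\Big)\Big(\sum_{|\beta|=r}\frac{\|\partial^\beta G\|^2}{\beta!}\Big)\le\Gamma_r\binom Dr\|G\|^2 .$$
For the first factor, we expanded the square using $W'$ and used $|\langle G'\circ\Pi_W,G'\circ\Pi_{W'}\rangle|\le1$. For the second, we used $\sum_{|\beta|=r}\binom\alpha\beta=\binom{|\alpha|}r$.

Let $\Omega$ be the event that $\sum_{r=1}^D(4D)^r\Gamma_r\le1/4$. It is $\mathcal G$-measurable, and $\mathbb P(\Omega)\to1$ by (15). On $\Omega$ we have $\sum_{r\ge1}\|A_r\|\le\|G\|/2$. Jensen's inequality and (13) then give, for large $p$,
$$\mathbb E[F^2\mid\mathcal G]\ge\|G\|^2/9. \tag{16}$$

Now let $\Delta=\mu-\mu_V$, evaluated on the fresh tuple. Then
$$\mathbb E[\Delta F\mid\mathcal G]^2=\mathbb E[\Delta G(\zeta)\mid\mathcal G]^2\le\|G\|^2\,\Xi,\qquad\Xi:=\sum_{|\beta|\le D}\frac{\mathbb E[\Delta\zeta^\beta\mid\mathcal G]^2}{\beta!}.$$
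Expand $\Xi$ as in (14). Each tensor is the product of some $S_{H,\boldsymbol j}$ on the training nodes and of $\mathbb E[\Delta\bigotimes_{i>n}h_{j_i}(z_i')\mid\mathcal G]$. The latter vanishes when all fresh nodes have degree zero. The estimates leading to (15) therefore give
$$\mathbb E\,\Xi\le\big((1-\tau)^{-U}-1\big)(1+\Sigma)\to0.$$

The value of $\mu_V$ on the fresh tuple is $\mathcal G$-measurable, so these bounds apply to $F-\mu_V$. With (16), they give on $\Omega$
$$\mathbb E\big[(F-\mu_V-\Delta)^2\mid\mathcal G\big]\ge\mathbb E[\Delta^2\mid\mathcal G]-9\,\Xi .$$
Since $|\Delta|\le1$, we conclude that $\mathbb E(F-\mu_*(X))^2\ge\mathbb E\Delta^2-\mathbb P(\Omega^c)-9\,\mathbb E\Xi$.

**Step 7: proof of (c).** Run the estimator on $n$ of the nodes, and evaluate (3) on the other $n$. Decide for $\mathbb P$ if the value is below $-\mathbb E\varphi(\mu_V)-c/2$. Under both laws, its variance given $\Theta$ and the first half is $O(1/n+1/m)$.

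Under $\mathbb P$, (2) shows that its conditional mean is at most $-\mathbb E\varphi(\mu_V)-c$ with probability tending to one. Under $\mathbb Q$, the conditional mean of $w_{\boldsymbol i}/\rho$ given $\Theta|_V$ and the data vectors is $\mu_V$. The conditional mean of the loss is therefore $\mathbb E\,d_\varphi(\mu_V,\hat\mu)-\mathbb E\varphi(\mu_V)\ge-\mathbb E\varphi(\mu_V)$. ∎

### A.4 Proofs of Propositions 1–4

**Proposition 1.** The subspace $V^{(k)}$ exists because its defining property is stable under intersection. It increases with $k$, so it eventually equals a fixed $V$. Every bounded $\mathcal A_\mu$-measurable function then has all its Hermite coefficients in tensor powers of $V$, and is thus a function of $P_Vz$. Hence $k_\mu<\infty$.

Put $k=\lceil2\nu\rceil-1$, $V=V^{(k)}$ and $\mathcal A=\mathcal A_\mu\vee\sigma(P_Vz)$. This pair obeys (R-1) and (R-2). It also obeys (R-3): approximate $\mu$ by sums of products of bounded $\mathcal A$-measurable functions, and apply (R-2) to each factor of (4). Thus $V_*\subset V^{(k)}$.

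If $2\lambda>U\nu$, the pattern with $s=U$ gives $\mathcal A_*\supset\mathcal A_\mu$. Then (R-1) and (R-2) give $V_*\supset V^{(k)}$. For $U\le2$, the inequality $2\lambda>U\nu$ follows from (C-3). ∎

**Proposition 2.** We use the filtering argument of [20, 21]. Put $V=V^{(2)}$, $\mathcal A=\mathcal A_\mu\vee\sigma(P_Vz)$ and $z'=z-P_Vz$. Then $\mathbb E[\|z'\|^2\mid\mathcal A]=\dim V^\perp\le K$. Hence no event in $\mathcal A$ of positive probability is contained in $\{\|z'\|^2>K\}$. In case 1, this forces $V=\mathbb R^K$.

In case 2, let $\mathcal F$ be the span of the contractions of $\eta^{-1}(\mu)$ that leave one variable free. Then $\eta^{-1}(\mu)\in\mathcal F^{\otimes U}$, and each $f\in\mathcal F$ is an $\mathcal A_\mu$-measurable linear combination of the $f_r$. It suffices to show that the $\mathcal A$-measurable function $q(z)=f(z)-f(P_Vz)$ vanishes. Suppose that $q(z_0)\ne0$.

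For a bias-free ReLU network, $q$ is positively homogeneous and $|q|\le L\|z'\|$ for some $L$. The event $\{|q|>L\sqrt K\}$ is then open and nonempty, and it forces $\|z'\|^2>K$, a contradiction.

For a polynomial map, $q$ is unbounded on $P_Vz_0+V^\perp$. Take $R'>\|z_0\|$, and let $t$ be the maximum of $|q|$ on $\{\|P_Vz\|\le R',\ \|z'\|^2\le K\}$. The event $\{\|P_Vz\|<R',\ |q|>t\}$ gives the same contradiction. ∎

**Proposition 3.** Take a symmetric Lipschitz approximation of $\mu$ with values in $[\delta,1-\delta]$, and compose it with each matrix in a fine net of the possible $\Theta$. This class has size $e^{O(p)}$ and contains a predictor of risk at most $\varepsilon/2$. For each member, (3) deviates from its mean by more than $\varepsilon/4$ with probability at most $2e^{-cn}+2e^{-cm}$. This follows from Hoeffding's inequality for U-statistics [22] and Bernstein's inequality for Poisson sums. Since $n/p\to\infty$ and $m/p\to\infty$, a union bound finishes the proof. ∎

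**Proposition 4.** Follow Appendix A.3 with $V=\{0\}$, trivial $\mathcal A$ and disjoint candidates. Closedness was needed there only to obtain (12). Now $S_{H,\boldsymbol j}$ factorizes over the candidates. It vanishes unless all nodes outside $H$ have degree zero and each member of $H$ has total degree at least $J_0$. Hence, for small $\varepsilon$,
$$\Sigma\le(1+Cp^{2\varepsilon}\tau^{J_0})^m-1\to0 .$$
Steps 4 and 6 apply unchanged. ∎
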